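\documentclass[draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\calA}{\mathcal{A}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calO}{\mathcal{O}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calY}{\mathcal{Y}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\EML}{E_{\mathrm{ML}}}

\begin{document}
\title{Non-Convex and Discontinuous Reliability Functions for Mismatched List Decoding and for Maximum Likelihood Decoding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For a discrete memoryless channel (DMC) with maximum likelihood decoding and an exponentially large list, random coding attains the sphere-packing exponent, so the reliability function is convex. Somekh-Baruch asked whether this has a counterpart under mismatched decoding. We show that in general it does not, even for random coding over blocks of any fixed length. Given a decreasing staircase with finitely many positive integer breakpoints, we construct a DMC and a two-valued additive metric whose reliability function, after scaling the rate axis, is uniformly close to the staircase beyond the first breakpoint and jumps at each step. This holds for every list size. In particular, the exponent can be positive and finite at the mismatch capacity itself.

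The same codes apply to ordinary maximum likelihood decoding. They show that the classical reliability function of a DMC need not be convex, and that it can have arbitrarily many discontinuities between the zero-error capacity and the capacity. Among channels with positive transition probabilities, it can approximate every continuous non-increasing non-negative function on a compact interval of positive rates, after scaling both axes. The alphabets of all these channels are finite but very large.
\end{abstract}

\section{Introduction}

The reliability function of a channel is the best exponential decay rate of the error probability, as a function of the code rate. For a discrete memoryless channel (DMC) with maximum likelihood (ML) decoding it is known above the critical rate, and in general only bounds are available below it \cite{SGB,Gallager}. A large list removes this difficulty. If the decoder may output $2^{n\Theta}$ messages, $\Theta>0$, then random coding meets the converse of Shannon, Gallager and Berlekamp, and the reliability function at rate $R$ is the sphere-packing exponent at $R-\Theta$ \cite{Merhav}.

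Somekh-Baruch \cite{Ratio} introduced ratio list decoding, in which the rate is replaced by the normalized logarithm of the ratio of codebook size to list size. She showed that when the list is formed according to a prescribed metric, the largest achievable value of this quantity is the mismatch capacity. She also gave a random coding bound on the error probability, and asked whether the tightness known in the matched case has an equivalent under mismatch \cite[Sec.~IV-C]{Ratio}.

Single-letter random coding cannot provide such an equivalent, since it does not always reach the mismatch capacity \cite{CN}. At the other extreme, an unrestricted distribution on $n$-vectors may simply be the uniform distribution on a good code. The natural candidate is the product-space method of Csisz\'ar and Narayan \cite{CN}, which applies random coding to blocks of $k$ letters and then lets $k$ grow. They conjectured that it always attains the mismatch capacity, and proved this for erasures-only metrics. Like the sphere-packing exponent, the resulting exponent is convex.

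We show that the true reliability function need not be convex, or even continuous. Our results are as follows.
\begin{itemize}
\item For every decreasing staircase with finitely many positive integer breakpoints, there are a DMC and an erasures-only metric whose reliability function, with the rate axis scaled, is within $\epsilon$ of the staircase beyond the first breakpoint. This holds for all list sizes, and the steps are true discontinuities (Theorem~\ref{th:main}). Consequently, on a single channel, the product-space exponent can be smaller than the true one by an unbounded factor (Corollary~\ref{cor:rc}).
\item With both axes scaled, the same staircases occur for ordinary ML decoding (Theorem~\ref{th:ml}). Thus the classical reliability function can have arbitrarily many discontinuities above the zero-error capacity. For every fixed list size, convexity fails for some DMC (Corollary~\ref{cor:ml}).
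\item Non-convexity does not depend on zeros in the channel matrix. In both settings, channels with positive transition probabilities approximate, after scaling, every continuous non-increasing non-negative function on a compact interval of positive rates (Theorem~\ref{th:pos}).
\end{itemize}

Achievable exponents under mismatch were derived in \cite{CK,SMG}, and for randomized list decoders in \cite{MY}. Upper bounds appear in \cite{KG,Genie}, the zero-rate limit is studied in \cite{BGD}, and \cite{Survey} is a survey. For ML decoding, the random coding, expurgated and sphere-packing exponents are all convex, and the straight-line bound \cite{SGB}, \cite[Sec.~5.8]{Gallager} is a partial convexity statement about the reliability function itself. The closest earlier results are those of Katsman, Tsfasman and Vl\u{a}du\c{t} \cite{KTV} and of Dalai and Polyanskiy \cite{DP}, who constructed codes that beat the multi-letter expurgated bound. To our knowledge, it was not known whether the reliability function is always convex, or always continuous, above the zero-error capacity. A jump is reported in \cite{Feedback} for a different quantity, the reliability of fixed-length codes with feedback.

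Our converse is the rank bound of Haemers \cite{Haemers}. The use of several primes goes back to Frankl and Wilson \cite{FW} and, in zero-error information theory, to Alon \cite{Alon} and Alon and Lubetzky \cite{AL}. The new part is a code that meets the rank bound of a good channel state \emph{with equality}, and yet can be decoded when almost every channel use is in a much worse state. Its letters record the intermediate values of an encoding circuit of linear size. For this we use Spielman's circuits \cite{Spielman}, the distance amplification of \cite{ABNNR}, and the twisting of a sign vector by the rows of a Hadamard matrix, familiar from \cite{BCT}.

Section~\ref{sc:def} contains the definitions. Section~\ref{sc:mis} treats mismatched ratio list decoding and constructs the codes. Section~\ref{sc:ml} treats ML decoding, Section~\ref{sc:pos} treats channels with positive transition probabilities, and Section~\ref{sc:disc} concludes.

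\section{Problem Formulation and Definitions}\label{sc:def}

Logarithms are to base $2$, $h_2$ is the binary entropy function, and $d_H$ is the Hamming distance. A DMC $W$ has finite input and output alphabets $\calX$ and $\calY$. A metric is a function $q:\calX\times\calY\to\mathbb{R}$, extended to vectors by $q(x^n,y^n)=\sum_t q(x_t,y_t)$. Following \cite{CN}, it is an \emph{erasures-only} metric if $q(x,y)=\max q$ whenever $W(y|x)>0$.

A code $\calC_n$ consists of $M$ words $x^n(1),\dots,x^n(M)$, not necessarily distinct. The message is uniform, $X^n$ is its codeword, and $Y^n$ is the channel output. Let
\begin{equation}
\Phi(x^n,y^n)=\frac1M\,\big|\{m:\ q(x^n(m),y^n)\ge q(x^n,y^n)\}\big| .
\end{equation}
As in \cite{Ratio}, the error probability of mismatched decoding with list size $L$ is
\begin{equation}
P_e(\calC_n,L)=\Pr\{M\,\Phi(X^n,Y^n)>L\}.
\end{equation}

\begin{definition}
Let $\bL=\{L_n\}$ be any sequence of positive integers. The reliability function of mismatched ratio list decoding at normalized log-ratio $\rho>0$ is
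\begin{equation}
E_{\bL}(\rho)=\limsup_{n\to\infty}-\frac1n\log\inf\big\{P_e(\calC_n,L_n):\ M/L_n\ge 2^{n\rho}\big\}.
\end{equation}
\end{definition}

The choice $L_n=1$ gives ordinary mismatched decoding. The choice $L_n=\lceil 2^{n\Theta}\rceil$ gives exponential lists, with $\rho=R-\Theta$.

\begin{definition}
For a fixed integer $L\geq1$, let $P^*(n,R,L)$ be the infimum of the average error probability over all codes with $M\ge2^{nR}$ and all decoders that output at most $L$ messages. Let
\begin{equation}
\EML(R,L)=\limsup_{n\to\infty}-\frac1n\log P^*(n,R,L).
\end{equation}
The classical reliability function is $\EML(R)=\EML(R,1)$.
\end{definition}

The codes behind our theorems exist for every $n$, so the theorems also hold with $\liminf$ in these definitions.

\begin{definition}
For a distribution $P$ on $\calX^k$, numbers $\lambda,\beta\ge0$ and a function $\varphi:\calX^k\to\mathbb{R}$, let
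\begin{equation}\label{eq:E0}
E_0=-\sum_{x\in\calX^k}P(x)\log\sum_{y\in\calY^k}W^k(y|x)\Big(\sum_{x'\in\calX^k}P(x')\,2^{\beta[q(x',y)-q(x,y)]+\varphi(x')-\varphi(x)}\Big)^{\lambda}.
\end{equation}
The product-space random coding exponent is
\begin{equation}\label{eq:Er}
E_r^{(\infty)}(\rho)=\sup_{k,P,\lambda,\beta,\varphi}\ \Big\{\frac{E_0}{k}-\lambda\rho\Big\}.
\end{equation}
\end{definition}

This is the constant-composition exponent of \cite{CK} in the dual form of \cite{SMG}, applied to $W^k$. The constraint $\lambda\le1$ is removed, as is appropriate for large lists. For the matched metric, $k=1$ already recovers the sphere-packing exponent.

\section{Converse and Direct Results for Mismatched Ratio List Decoding}\label{sc:mis}

\begin{theorem}\label{th:main}
Let $J\geq 1$, let $0<r_0<r_1<\dots<r_J$ be integers, and let $e_1>\dots>e_J>\epsilon>0$. For every sufficiently large integer $A$, there are a DMC and an erasures-only metric with values in $\{0,-1\}$ such that the following holds for every list-size sequence $\bL$ and every $j\in\{1,\dots,J\}$.

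(i) Converse part: $E_{\bL}(\rho)\le e_j$ for $\rho>Ar_{j-1}$. For $\rho>Ar_J$ the smallest error probability tends to one.

(ii) Direct part: $E_{\bL}(\rho)\ge e_j-\epsilon$ for $\rho\le Ar_j$.
\end{theorem}

Thus the mismatch capacity is $C_q=Ar_J$, and
\begin{equation}
e_j-\epsilon\le E_{\bL}(\rho)\le e_j,\qquad Ar_{j-1}<\rho\le Ar_j .
\end{equation}
If $\epsilon$ is smaller than all the differences $e_j-e_{j+1}$, then $E_{\bL}$ has a finite jump at each of $Ar_1,\dots,Ar_J$.

\begin{corollary}\label{cor:rc}
For the channel and metric of Theorem~\ref{th:main} with $J=1$, and for $Ar_0<\rho\le C_q$,
\begin{equation}
E_r^{(\infty)}(\rho)\le e_1\,\frac{C_q-\rho}{C_q-Ar_0},\qquad\text{whereas}\qquad E_{\bL}(\rho)\ge e_1-\epsilon\quad\text{for every }\bL .
\end{equation}
\end{corollary}

\begin{example}
Take $J=1$, $r_0=1$, $r_1=100$, $e_1=1$ and $\epsilon=0.01$. For every list size, the reliability function lies between $0.99$ and $1$ on the whole interval $0.01\,C_q<\rho\le C_q$. The product-space exponent is at most $1/99$ at $\rho=0.99\,C_q$, and it is zero at $\rho=C_q$.
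\end{example}

We first describe the channel, and then prove the converse part.

\subsection{The Channel and the Metric}\label{sc:channel}

Let $A\ge4$, $a_i=Ar_i$ and $\ell=a_J$. By Bertrand's postulate there are odd primes $p_0,\dots,p_J$ with $2^i\sqrt\ell<p_i\le2^{i+1}\sqrt\ell$. The product of any two exceeds $\ell$, so
\begin{equation}\label{eq:oneprime}
\text{an integer in }\{1,\dots,\ell\}\text{ is divisible by at most one of }p_0,\dots,p_J .
\end{equation}
An input letter is a tuple of sign vectors,
\begin{equation}
x=(x^{(0)},\dots,x^{(J)})\in\calX=\prod_{i=0}^J\{-1,1\}^{2^{a_i}}.
\end{equation}

\begin{definition}
For $s\in\{0,\dots,J\}$, the letters $x$ and $x'$ are \emph{$s$-separated} if
\begin{equation}
\langle x^{(i)},x'^{(i)}\rangle\equiv0\pmod{p_i}\qquad\text{for all }i\ge s .
\end{equation}
Two words are $s$-separated at position $t$ if their $t$-th letters are $s$-separated.
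\end{definition}

The relation is symmetric. No letter is separated from itself, because $p_i$ does not divide $2^{a_i}$. Letters that are $s$-separated are $s'$-separated for all $s'\ge s$, so $0$-separation is the strongest of these relations.

At each channel use, a state $S\in\{0,\dots,J\}$ is drawn independently of everything else, with
\begin{equation}\label{eq:state}
\Pr(S<j)=2^{-e_j},\qquad j=1,\dots,J+1,
\end{equation}
where $e_{J+1}=0$. On input $x$ the output is $Y=(x,S)$. The metric is
\begin{equation}\label{eq:metric}
q(x',(x,s))=\begin{cases}-1&\text{if $x'$ and $x$ are $s$-separated,}\\ 0&\text{otherwise.}\end{cases}
\end{equation}
The transmitted word always has the maximal score $0$. Another word also scores $0$ unless, at some position $t$, it is $S_t$-separated from the transmitted word.

\subsection{Proof of the Converse Part of Theorem~\ref{th:main}}

Given a code, let $\Gamma_s$ be the graph on the messages in which two distinct messages are adjacent if their codewords are not $s$-separated at any position.

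\begin{lemma}\label{lm:rank}
An independent set of $\Gamma_s$ has at most $2^{na_s}$ elements.
\end{lemma}
\begin{proof}
Map a word $x^n$ to $x_1^{(s)}\otimes\dots\otimes x_n^{(s)}$, viewed as a vector of length $2^{na_s}$ over $\mathbb{F}_{p_s}$. Inner products multiply under tensor products. Hence the vectors of an independent set are pairwise orthogonal, and each has inner product $2^{na_s}\ne0$ with itself. They are therefore linearly independent.
\end{proof}

Fix $j\in\{1,\dots,J+1\}$, a code and a list size $L$. Let $\calT$ be the set of messages that have fewer than $L$ neighbors of smaller index in $\Gamma_{j-1}$. Greedy coloring in order of index splits $\calT$ into $L$ independent sets, so $|\calT|\le L2^{na_{j-1}}$.

Suppose that the message is not in $\calT$ and that all $n$ states are smaller than $j$. Then the message and all its neighbors score $0$, and an error occurs. Hence
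\begin{equation}\label{eq:conv}
P_e(\calC_n,L)\ge2^{-ne_j}\Big(1-\frac LM\,2^{na_{j-1}}\Big).
\end{equation}
If $M/L\ge2^{n\rho}$ with $\rho>a_{j-1}$, the last factor tends to one. This proves part (i). Note that (\ref{eq:conv}) remains valid when ties are broken by any fixed or random ordering of the messages.

\subsection{Proof of the Direct Part of Theorem~\ref{th:main}}

The direct part rests on the following construction.

\begin{theorem}\label{th:code}
Fix $r_0,\dots,r_J$ and $\delta\in(0,\frac12]$, and let $A$ be sufficiently large. For every $j\in\{1,\dots,J\}$ and every $n$ there is a code in $\calX^n$ with exactly $2^{na_j}$ messages, such that the codewords of any two distinct messages are either $0$-separated at some position, or $j$-separated at more than $(1-\delta)n$ positions.
\end{theorem}

By Lemma~\ref{lm:rank}, any larger code contains a pair that is not $j$-separated anywhere. We need three lemmas. The first is a form of the polynomial method of \cite{FW,Alon} that uses only sign vectors.

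\begin{lemma}\label{lm:sign}
Let $p$ be an odd prime and $\kappa=(p-1)\lceil\log(2\ell+2p)\rceil$. There is a map $f:\{0,1\}^\ell\to\{-1,1\}^{2^\kappa}$ such that $\langle f(\sigma),f(\sigma')\rangle\equiv0\pmod p$ whenever $p$ does not divide $d_H(\sigma,\sigma')$.
\end{lemma}
\begin{proof}
Let $\ell'$ be the smallest multiple of $p$ with $\ell'\geq\ell$. Let $z(\sigma)\in\{-1,1\}^{\ell'}$ consist of the entries $(-1)^{\sigma_1},\dots,(-1)^{\sigma_\ell}$, followed by ones. With $d=d_H(\sigma,\sigma')$ we have $\langle z(\sigma),z(\sigma')\rangle\equiv-2d\pmod p$.

Let $f(\sigma)$ consist of $p-1$ copies of $z(\sigma)^{\otimes(p-1)}$, followed by ones. The copies occupy $(p-1)\ell'^{\,p-1}\le(2\ell')^{p-1}\le2^\kappa$ entries, and this number is a multiple of $p$. Since $p-1$ divides $\kappa$, Fermat's theorem gives $2^\kappa\equiv1$, so the number of appended ones is $1$ modulo $p$. Therefore
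\begin{equation}
\langle f(\sigma),f(\sigma')\rangle\equiv1-(2d)^{p-1}\pmod p,
\end{equation}
which vanishes when $p$ does not divide $d$.
\end{proof}

Let $f_i$ and $\kappa_i$ be the map and the number that Lemma~\ref{lm:sign} gives for $p_i$. We apply $f_i$ to shorter binary strings by appending zeros. For fixed $r_0,\dots,r_J$,
\begin{equation}\label{eq:kappa}
\bar\kappa=\max_i\kappa_i=O(\sqrt A\log A)=o(A).
\end{equation}

The second lemma is the standard sampling step behind distance amplification \cite{ABNNR}.

\begin{lemma}\label{lm:sample}
Let $K_0\ge1$ and $\gamma,\delta\in(0,1)$. There is an integer $D$ with the following property. For every $n$ and every nonempty set $\calO$ with $|\calO|\le K_0n$, there are subsets $\calO_1,\dots,\calO_n\subseteq\calO$ of size at most $D$, such that every subset of $\calO$ with at least $\gamma n$ elements meets $\calO_t$ for more than $(1-\delta)n$ indices $t$.
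\end{lemma}
\begin{proof}
Form each $\calO_t$ from $D$ independent uniform samples. Fix a subset of $\calO$ of size at least $\gamma n$ and a set of at least $\delta n$ indices. The probability that the subset misses $\calO_t$ for all these indices is at most $\exp(-D\delta\gamma n/K_0)$. There are at most $2^{(K_0+1)n}$ such pairs, so any $D>K_0(K_0+1)/(\gamma\delta)$ will do.
\end{proof}

By a \emph{circuit} we mean a directed acyclic graph whose nodes are $n$ inputs and a number of gates. The value of a gate is a Boolean function of the values of its at most two parents, and it is constant if the gate has no parent.

Spielman \cite{Spielman} constructed binary codes of constant rate and constant relative distance that are encoded by circuits of linear size. We use his result in the following form, obtained by setting surplus inputs to zero and copying each code bit to a gate. There are an integer $K_0$ and a constant $\gamma_0\in(0,1)$ such that, for every $n$, some circuit with $n$ inputs and at most $K_0n$ gates takes different values at no fewer than $\gamma_0n$ gates on any two distinct input vectors.

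\begin{lemma}\label{lm:circuit}
For every $\delta\in(0,1)$ there is an integer $K$ such that, for every $n$, there is a circuit with $n$ inputs and the following properties.

(a) Every node has at most two children.

(b) The gates are partitioned into sets $\calG_1,\dots,\calG_n$, each of size $K$.

(c) For any two distinct input vectors, more than $(1-\delta)n$ of the sets $\calG_t$ contain a gate whose two values differ.
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lm:sample}, with $\gamma=\gamma_0$, to the set $\calO$ of gates of Spielman's circuit. For each $t$ and each $g\in\calO_t$, add a gate that copies $g$, and put it in $\calG_t$. This ensures (c), and the circuit now has at most $(2K_0+D)n$ edges.

If a node $v$ has children $g_1,\dots,g_k$, insert a chain of copying gates $v\to v_1\to\dots\to v_k$, and let $g_i$ read $v_i$ instead of $v$. Doing so for every node ensures (a), changes no value, and adds one gate per edge. At most $(3K_0+D)n$ gates have not yet been placed. Distribute them evenly among the sets $\calG_t$, and add constant gates until each set has size $K=3K_0+2D$.
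\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:code}]
Take the circuit of Lemma~\ref{lm:circuit}. Since $K$ depends only on $\delta$, by (\ref{eq:kappa}) we may assume that
\begin{equation}\label{eq:budget}
2(3K+2)\bar\kappa\le A .
\end{equation}
Let $\calN_t$ consist of the gates in $\calG_t$, their children, and the children of input $t$. Then $|\calN_t|\le3K+2$.

For a binary string $c$ of length $k$, let $w_c\in\{-1,1\}^{2^k}$ be the row of the Sylvester--Hadamard matrix indexed by $c$. Distinct rows are orthogonal over the integers. The entrywise product of vectors is denoted by $\circ$.

\emph{The messages.} Let $b=a_j-K\kappa_j$, so that $1\le b\le\ell$. A message consists of a string $c_t\in\{0,1\}^b$ for each input $t$, and a string $\tau_g\in\{0,1\}^{\kappa_j}$ for each gate $g$. The number of messages is $2^{n(b+K\kappa_j)}=2^{na_j}$. Run the circuit on each of the $b$ bit positions of $c=(c_1,\dots,c_n)$ separately, and let $\sigma_g\in\{0,1\}^b$ collect the values of gate $g$. We call $c_t$ the value of input $t$, and $\sigma_g$ the value of gate $g$.

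\emph{The codewords.} The $i$-th component of the $t$-th letter is
\begin{equation}\label{eq:letter}
x_t^{(i)}=\begin{cases}
\displaystyle\bigotimes_{g\in\calN_t}\big(f_i(\sigma_g)\otimes w_{\tau_g}\big), & i<j,\\[3ex]
\displaystyle w_{c_t}\otimes\bigotimes_{g\in\calG_t}\big(f_j(\sigma_g)\circ w_{\tau_g}\big), & i=j,\\[3ex]
\displaystyle w_{c_t}\otimes\bigotimes_{g\in\calG_t}\big(f_i(\sigma_g)\otimes w_{\tau_g}\big), & i>j.
\end{cases}
\end{equation}
These are sign vectors whose lengths are powers of two that do not depend on the message. For $i=j$ the length is exactly $2^{a_j}$. By (\ref{eq:budget}), its logarithm is at most $(3K+2)(\kappa_i+\kappa_j)\le A\le a_i$ for $i<j$, and it equals $a_j+K\kappa_i\le a_j+A\le a_i$ for $i>j$. In these two cases we take a further tensor product with an all-ones vector, to reach length $2^{a_i}$. If a single tensor factor of two such vectors is orthogonal modulo $p_i$, then so are the vectors.

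\emph{The separation property.} Fix distinct messages $(c,\tau)$ and $(c',\tau')$. Call input $t$ \emph{high} if $c_t\ne c'_t$. Call a gate \emph{high} if its factors in (\ref{eq:letter}), for the two messages, are orthogonal modulo $p_i$ for every $i\ge j$. Call it \emph{low} if they are orthogonal modulo $p_i$ for every $i<j$. We say that input $t$ and the gates of $\calG_t$ are located at position $t$. There are four observations.
\begin{enumerate}
\item If a high node is located at $t$, the two codewords are $j$-separated at $t$. If in addition $\calN_t$ contains a low gate, they are $0$-separated at $t$. Both statements are immediate from (\ref{eq:letter}).
\item A gate with $\tau_g\ne\tau'_g$ is low, because $\langle w_{\tau_g},w_{\tau'_g}\rangle=0$.
\item A gate with $\tau_g\ne\tau'_g$ and $\sigma_g=\sigma'_g$ is also high. For $i>j$ the reason is the same. For $i=j$, entrywise multiplication by the common sign vector $f_j(\sigma_g)$ preserves the inner product.
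\item A gate with $\sigma_g\ne\sigma'_g$ is high or low. To see this, we may assume by 2) that $\tau_g=\tau'_g$. Then, for every $i$, the inner product of its two factors is an integer multiple of $\langle f_i(\sigma_g),f_i(\sigma'_g)\rangle$. By (\ref{eq:oneprime}) and Lemma~\ref{lm:sign}, this vanishes modulo $p_i$ for all $i$ with at most one exception. It therefore vanishes for all $i<j$ or for all $i\ge j$.
\end{enumerate}

Suppose that the two codewords are not $0$-separated at any position. If $c=c'$, then all gate values agree and $\tau_g\ne\tau'_g$ for some gate $g$. By 2) and 3) this gate is both low and high, which contradicts 1). Hence $c\ne c'$.

We claim that every node whose two values differ is high, and argue by induction in topological order. For inputs this is the definition. A gate $g$ whose values differ has a parent whose values differ, and this parent is high. If the parent is located at $t$, then $g\in\calN_t$, so by 1) the gate $g$ cannot be low. By 4) it is high, which proves the claim.

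Since $c$ and $c'$ differ in at least one of the $b$ bit positions, Lemma~\ref{lm:circuit}(c) shows that more than $(1-\delta)n$ of the sets $\calG_t$ contain a gate whose values differ. By the claim and 1), the codewords are $j$-separated at all these positions.
\end{proof}

We can now prove part (ii) of Theorem~\ref{th:main}. Use the code of Theorem~\ref{th:code}. A competing codeword that is $0$-separated from the transmitted one at some position has a negative score in every state sequence. Any other competitor can score $0$ only if more than $(1-\delta)n$ of the states are smaller than $j$. A union bound over the set of remaining positions gives
\begin{equation}\label{eq:direct}
P_e(\calC_n,1)\le2^{nh_2(\delta)}\Pr(S<j)^{(1-\delta)n}.
\end{equation}
For list size $L_n$, repeat each codeword $L_n$ times, as in \cite{Ratio}. The error probability is unchanged, and the ratio is $2^{na_j}$. Choosing $\delta$ with $\delta e_1+h_2(\delta)\le\epsilon$ completes the proof. \hfill$\square$

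\subsection{Proof of Corollary~\ref{cor:rc}}

Fix $k,P,\lambda,\beta,\varphi$ and $\rho$. Let $n=kN$, and let $P_N\to P$ be types of sequences of $N$ blocks. Take the whole type class of $P_N$ as a code, with each word repeated equally often so that $L_n=\lfloor M2^{-n\rho}\rfloor\ge1$. An error occurs exactly when $\Phi>2^{-n\rho}$.

The uniform distribution on the type class is at most $(N+1)^{|\calX|^k}$ times the product distribution $P_N^N$, and the sum of $\varphi$ over the blocks is constant on the class. Writing $x_\nu,y_\nu$ for the blocks of a codeword and of an output, we obtain
\begin{equation}
\Phi\le(N+1)^{|\calX|^k}\prod_{\nu=1}^N\sum_{x'}P_N(x')\,2^{\beta[q(x',y_\nu)-q(x_\nu,y_\nu)]+\varphi(x')-\varphi(x_\nu)}.
\end{equation}
Markov's inequality for $\Phi^\lambda$, and the continuity of (\ref{eq:E0}) in $P$, show that $E_{\bL}(\rho)\ge E_0/k-\lambda\rho$ for some list-size sequence $\bL$.

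Theorem~\ref{th:main}(i) holds for every such sequence. Hence $E_r^{(\infty)}(\rho')\le e_1$ for $\rho'>a_0$, and $E_r^{(\infty)}(\rho'')\le0$ for $\rho''>a_1$. By (\ref{eq:Er}), $E_r^{(\infty)}$ is a supremum of affine functions and is therefore convex. For $a_0<\rho'<\rho\le a_1<\rho''$ it follows that
\begin{equation}
E_r^{(\infty)}(\rho)\le e_1\,\frac{\rho''-\rho}{\rho''-\rho'} .
\end{equation}
Let $\rho'\downarrow a_0$ and $\rho''\downarrow a_1=C_q$. The lower bound on $E_{\bL}$ is Theorem~\ref{th:main}(ii). \hfill$\square$

\section{Maximum Likelihood Decoding}\label{sc:ml}

In Section~\ref{sc:mis} it was the metric that confused two letters. We now let the channel itself do so, and allow the best decoder.

\begin{theorem}\label{th:ml}
Let $r_0,\dots,r_J$, $e_1,\dots,e_J$ and $\epsilon$ be as in Theorem~\ref{th:main}, and put $r_{J+1}=\infty$ and $e_{J+1}=0$. For every sufficiently large integer $A$, and every $B$ that is sufficiently large in terms of $A$ and $\epsilon$, there is a DMC such that
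\begin{equation}
\Big|\frac{\EML(R)}{B}-e_j\Big|\le\epsilon\qquad\text{for }Ar_{j-1}<R\le Ar_j,\quad j=1,\dots,J+1 .
\end{equation}
\end{theorem}

\begin{corollary}\label{cor:ml}
(i) For every $N$ there is a DMC whose reliability function $\EML(R)$ has at least $N$ discontinuities strictly between the zero-error capacity and the capacity.

(ii) For every fixed $L\ge1$ there is a DMC for which $\EML(R,L)$ is not convex on the interval of rates where it is finite.
\end{corollary}

We keep the input alphabet of Section~\ref{sc:channel}, and replace (\ref{eq:state}) by $\Pr(S<j)=2^{-Be_j}$. On input $x$ the output is $(\calA,S)$. Here $\calA$ is drawn uniformly from the subsets of $\calX$ that contain $x$ and contain no two $S$-separated letters. The set $\{x\}$ always qualifies, and each qualifying set has conditional probability at least $2^{-|\calX|}$.

\begin{lemma}\label{lm:ml}
Let $\delta\in(0,\frac12]$, and let $A$ be as in Theorem~\ref{th:code}. For this channel and every $L\geq1$,
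\begin{align}
\EML(R,L)&\le Be_j+|\calX| &&\text{for } R>La_{j-1},\quad j=1,\dots,J+1,\label{eq:mlconv}\\
\EML(R,L)&\ge(1-\delta)Be_j-1 &&\text{for } R\le a_j,\quad j=1,\dots,J.\label{eq:mldir}
\end{align}
\end{lemma}
\begin{proof}
Consider any code, and let $\alpha=2^{na_{j-1}}$. By the Erd\H{o}s--Szekeres bound on Ramsey numbers, a graph with at least $\binom{L+\alpha}{L}$ vertices has a clique of size $L+1$ or an independent set of size $\alpha+1$. Lemma~\ref{lm:rank} excludes the latter in $\Gamma_{j-1}$, and $\binom{L+\alpha}{L}\le(\alpha+1)^L$. Hence all but at most $(\alpha+1)^L$ messages can be partitioned into cliques of size $L+1$.

Fix one clique, and let $\calA_t$ be the set of letters of its codewords at position $t$. No two letters of $\calA_t$ are $s$-separated for any $s<j$. Consider an output $((\calA_1,s_1),\dots,(\calA_n,s_n))$ with all $s_t<j$. Under each of the $L+1$ messages it has probability at least $2^{-n|\calX|}\prod_t\Pr(S=s_t)$, and the decoder's list omits at least one of these messages. Summing over the states and over the cliques, the error probability is at least
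\begin{equation}\label{eq:mlpe}
\frac1{L+1}\Big(1-\frac{(\alpha+1)^L}{M}\Big)\,2^{-n(Be_j+|\calX|)} .
\end{equation}
This proves (\ref{eq:mlconv}).

For (\ref{eq:mldir}), use the code of Theorem~\ref{th:code} and decode with the metric
\begin{equation}\label{eq:metric2}
q(x',(\calA,s))=\begin{cases}-1&\text{if }x'\notin\calA,\\0&\text{if }x'\in\calA.\end{cases}
\end{equation}
The transmitted letter scores $0$, and every letter that is $S$-separated from it scores $-1$. These are the only properties used in deriving (\ref{eq:direct}). That bound therefore holds here too, and $h_2(\delta)\le1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:ml}]
Apply Lemma~\ref{lm:ml} with $L=1$, $\delta e_1\le\epsilon/2$ and $B\ge2|\calX|/\epsilon$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:ml}]
For (i), apply Theorem~\ref{th:ml} with $J=N+1$, $r_j=j+1$, $e_j=J+1-j$ and $\epsilon=1/3$. The function $\EML$ jumps at $a_1,\dots,a_N$. It is finite above $a_0$ and positive at $a_J$. Hence the zero-error capacity is at most $a_0$, and the capacity is at least $a_J$.

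For (ii), take $J=1$, $r_0=1$, $r_1=2L$, $e_1=1$ and $\delta=1/(2L)$. By (\ref{eq:mlconv}), $\EML(R,L)$ is at most $B+|\calX|$ for $R>LA$, and at most $|\calX|$ for $R>2L^2A$. Convexity would imply
\begin{equation}
\EML(2LA,L)\le\Big(1-\frac1{2L-1}\Big)B+|\calX| .
\end{equation}
For large $B$ this contradicts (\ref{eq:mldir}), which gives $\EML(2LA,L)\ge(1-\frac1{2L})B-1$.
\end{proof}

\section{An Extension to Channels with Positive Transition Probabilities}\label{sc:pos}

The codes of Theorem~\ref{th:code} may distinguish two messages at a single position, which is safe only because the channel matrix has zeros. By giving up a small fraction of the rate we can dispense with the zeros.

\begin{theorem}\label{th:pos}
Let $0<u<1$ and $\epsilon>0$, and let $F:[u,1]\to[0,\infty)$ be continuous and non-increasing.

(i) There are a DMC with all transition probabilities positive, a metric with values in $\{0,-1\}$, and a number $A'>0$, such that $|E_{\bL}(A'r)-F(r)|\le\epsilon$ for all $r\in[u,1]$ and all $\bL$.

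(ii) There are a DMC with all transition probabilities positive, and numbers $A',B>0$, such that $|\EML(A'r)/B-F(r)|\le\epsilon$ for all $r\in[u,1]$.
\end{theorem}

The proof uses the following simpler relative of Theorem~\ref{th:code}.

\begin{lemma}\label{lm:robust}
Fix $r_0,\dots,r_J$ and $\delta\in(0,\frac14]$, and let $A$ be sufficiently large. For every $j\in\{1,\dots,J\}$ and every $n$ there is a code in $\calX^n$ with at least $2^{n(1-3\delta)a_j}$ messages, such that the codewords of any two distinct messages are either $0$-separated at no fewer than $\delta n$ positions, or $j$-separated at more than $(1-\delta)n$ positions.
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lm:sample} to $\calO=\{1,\dots,n\}$ with $K_0=1$ and $\gamma=\delta$, and let $b=a_j-D\bar\kappa$. The greedy Gilbert construction gives at least $2^{n((1-2\delta)b-1)}$ vectors $c\in(\{0,1\}^b)^n$, any two of which differ in at least $2\delta n$ of their $n$ entries. By (\ref{eq:kappa}), this is at least $2^{n(1-3\delta)a_j}$ for large $A$. Encode $c$ by
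\begin{equation}
x_t^{(i)}=\begin{cases}f_i(c_t),&i<j,\\ w_{c_t}\otimes\bigotimes_{v\in\calO_t}f_i(c_v),&i\ge j,\end{cases}
\end{equation}
extended to length $2^{a_i}$ by a tensor product with an all-ones vector.

Take two such vectors and an index $v$ with $c_v\ne c'_v$. If no $p_i$ with $i<j$ divides $d_H(c_v,c'_v)$, the codewords are $0$-separated at $v$. Otherwise, by (\ref{eq:oneprime}), no $p_i$ with $i\ge j$ divides it, and they are $j$-separated at every $t$ with $v\in\calO_t$. One of the two cases holds for at least $\delta n$ indices $v$, and Lemma~\ref{lm:sample} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:pos}]
Extend $F$ to $[0,u]$ by the constant $F(u)$. Choose an integer $J>1/u$ such that $F$ varies by at most $\epsilon/2$ on intervals of length $1/J$. Put $r_j=j+1$ and $e_j=F(j/J)$. The two channels constructed above, and the bounds (\ref{eq:conv}) and (\ref{eq:mlpe}), require only $e_1\ge\dots\ge e_J\ge0$. Choose $\delta\le1/(3J+3)$ with $2\delta e_1+h_2(2\delta)\le\epsilon/2$. Then choose $A$ as in Lemma~\ref{lm:robust}, and let $A'=AJ$.

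For (i), let $W$ be the channel of Section~\ref{sc:channel} with the metric (\ref{eq:metric}), and put $B=1$. For (ii), let $W$ be the channel of Section~\ref{sc:ml} with the metric (\ref{eq:metric2}), and take $B\ge\max\{1,4|\calX|/\epsilon\}$. In both cases the required channel $W_\eta$ acts as $W$, except that with probability $\eta$ the output is replaced by a uniform letter of $\calY$. We take $\eta>0$ so small that
\begin{equation}\label{eq:eta}
-\log(1-\eta)\le\frac\epsilon4,\qquad \frac\delta2\log\frac1\eta-1\ge Be_1 .
\end{equation}

Fix $r\in[u,1]$ and let $j=\lceil Jr\rceil-1$. Then $1\le j\le J-1$, both $e_j$ and $e_{j+1}$ are within $\epsilon/2$ of $F(r)$, and
\begin{equation}
a_{j-1}<A'r\le a_j\le(1-3\delta)a_{j+1}.
\end{equation}
Let $E$ denote $E_{\bL}(A'r)$ in case (i), and $\EML(A'r)$ in case (ii), for the channel $W_\eta$.

Since $W_\eta\ge(1-\eta)W$, the error probability of any decoder on $W_\eta$ is at least $(1-\eta)^n$ times its error probability on $W$. By (\ref{eq:conv}) or (\ref{eq:mlpe}), and by (\ref{eq:eta}),
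\begin{equation}
E/B\le e_j+\epsilon/2\le F(r)+\epsilon .
\end{equation}

For the lower bound, use the code of Lemma~\ref{lm:robust} with index $j+1$, repeating its codewords $L_n$ times in case (i). Suppose that at most $(1-2\delta)n$ states are smaller than $j+1$, and that fewer than $\delta n/2$ outputs are replaced. Every competing codeword is then $S_t$-separated from the transmitted one at no fewer than $\delta n$ positions $t$, so it scores less than $-\delta n/2$. The transmitted word scores more than $-\delta n/2$, and decoding succeeds. The error probability is therefore at most
\begin{equation}
2^{nh_2(2\delta)}\,2^{-(1-2\delta)nBe_{j+1}}+2^n\eta^{\delta n/2}.
\end{equation}
By (\ref{eq:eta}) and the choice of $\delta$, this gives $E/B\ge e_{j+1}-\epsilon/2\ge F(r)-\epsilon$.
\end{proof}

\section{Summary and Discussion}\label{sc:disc}

Under ML decoding, an exponential list makes the reliability function convex and random coding optimal. Under mismatch, neither statement holds in general, whatever the list size. This is so even for erasures-only metrics, for which product-space random coding attains the capacity. A random code over fixed blocks suffers when the bad states are concentrated in some of the blocks, whereas the codes of Theorem~\ref{th:code} need only a small fraction of good states, wherever these occur. The same codes show that the classical reliability function can be neither convex nor continuous.

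Zeros in the channel matrix are necessary for the jumps of $\EML$. Suppose that all transition probabilities are at least $\omega>0$. Delete the last $\lceil\theta n\rceil$ positions of a code, and let the decoder substitute fixed outputs there. This multiplies the error probability by at most $\omega^{-\lceil\theta n\rceil}$, so for $0<\theta<1$,
\begin{equation}
0\le\EML(R)-\EML\Big(\frac R{1-\theta}\Big)\le\theta\log\frac1\omega .
\end{equation}
Such channels thus have a continuous reliability function at positive rates, although by Theorem~\ref{th:pos} it need not be convex.

Our results locate the jumps exactly, but determine the height of each step only to within $\epsilon$. The input alphabets are doubly exponential in $A$, and the constructions say nothing about convexity for binary-input channels, or for the binary symmetric channel in particular. It remains to determine how small the alphabets can be, and whether a single DMC can have infinitely many discontinuities.

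\end{document}
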